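# THE OPTIMAL NUMBER OF SUBPROBLEMS FOR MONOTONE EQUILIBRIUM PROBLEMS ON SMOOTH CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many minimizations over the feasible set $C$ are needed to solve a monotone equilibrium problem. The set has diameter at most $D$, and its modulus of smoothness is bounded by a normalized function $\omega$ whose growth is between linear and quadratic. The bifunction is monotone and of Lipschitz type, with constant $L$, on the whole Hilbert space. It is convex in its second variable, with subgradients bounded by $G$ on $C$. We prove that the best dimension-free bound on the dual gap after $N\ge3$ minimizations is of order
$$\min\{LD^2/N,\ G\,\omega(D/N)\}.$$
The second term is attained by a subgradient extragradient method which accesses $C$ only by projections, works on half-spaces between them, and need not know $\omega$. The lower bound holds in high dimension, even for randomized methods that know the bifunction and may minimize any lower semicontinuous function over $C$, with ties resolved in the worst case.

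*2020 Mathematics Subject Classification.* 90C33, 47J20, 90C60.

*Key words and phrases.* Equilibrium problem, subgradient extragradient method, modulus of smoothness, projection complexity, lower bound.

## 1. Introduction

Throughout the paper, $H\ne\{0\}$ is a real Hilbert space, $C\subset H$ is nonempty, closed, convex and of diameter at most $D$, and $f:H\times H\to\mathbb R$ vanishes on the diagonal. We study the equilibrium problem [1]
$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge0 \text{ for every } y\in C. \tag{1}$$
Variational inequalities correspond to $f(x,y)=\langle Ax,y-x\rangle$.

Extragradient methods [3, 7, 17] replace (1) by a sequence of convex programs over $C$, two in each iteration. These programs dominate the cost when $C$ is complicated. Censor, Gibali and Reich [2] moved one of the two to a supporting half-space. Malitsky and Semenov [11] combined this device with Popov's method [15], and Hieu [6] carried the combination over to pseudomonotone bifunctions satisfying Mastroeni's Lipschitz-type condition [12]. The golden ratio method [18] also needs only one program per iteration.

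All these methods return to $C$ in every iteration, so they save a constant factor in the number of programs over $C$ per iteration. We ask how far the idea can go: *if work on half-spaces is cheap, how many programs over $C$ are unavoidable?*

The answer depends on how closely $C$ follows its supporting half-spaces. With $N_C$ denoting the normal cone, define the modulus of smoothness
$$\omega_C(t)=\sup\{d(y+u,C):\ y\in C,\ \nu\in N_C(y),\ \|\nu\|=1,\ \langle\nu,u\rangle\le0,\ \|u\|\le t\}.$$
Always $\omega_C(t)\le t$. Consider problems with $\omega_C\le\omega$, where $f$ and $\omega$ satisfy Conditions 1 and 2 below. Theorem 3.8 states that the best dimension-free bound on the dual gap after $N\ge3$ minimizations over $C$ is, up to absolute constants,
$$\min\Big\{\frac{LD^2}{N},\ G\,\omega\Big(\frac DN\Big)\Big\}. \tag{2}$$
For instance, if $\omega(t)$ is proportional to $t^{1+\alpha}$ near zero, $0<\alpha\le1$, then accuracy $\varepsilon$ is reached with $O(\varepsilon^{-1/(1+\alpha)})$ projections and the usual $O(1/\varepsilon)$ half-space steps. No choice of auxiliary objective, convex or not, improves the first exponent in high dimension. Unlike [6], we require $C$ to be bounded and $f$ to be monotone on all of $H$.

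The closest earlier results concern smooth functional constraints. Zhang and Lan [21] accelerated convex minimization by linearizing such constraints at Nesterov's extrapolation points. Lan and Ouyang [8] separated the numbers of gradient and operator evaluations in composite variational inequalities by a sliding technique. For monotone variational inequalities whose constraints have Lipschitz gradients, Wu, Luo and Ouyang [20] use $O(\varepsilon^{-1})$ operator evaluations and $O(\varepsilon^{-1/2})$ constraint gradients. Thus the upper exponent for $\alpha=1$ has a known counterpart with a different oracle. For minimization, Liu and Grimmer [10] obtain acceleration on smooth sets through gauges, and Thekumparampil et al. [16] treat nonsmooth objectives with $O(1/\varepsilon)$ projections. Our inner loop takes the linearization from [21], the sliding from [8] and the basic steps from [6, 15].

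Two difficulties remain. A projection oracle supplies no smooth function defining $C$, and at an interior point it says nothing about the nearby boundary. Moreover, gradient information gives only the order $\varepsilon^{-2/(1+3\alpha)}$ for minimizing a function with $\alpha$-Hölder gradient [5, 14], which is worse than the order in (2) for $\alpha<1$. We deal with both by running the inner loop on a large, exactly smooth enlargement of $C$. The enlargement is positioned so that the midpoint between any of its points and the current approximation is almost feasible. The roughness of $C$ is then paid for once per run of the loop, and not in every step.

Classical lower bounds [13, 14] hide the operator. Grimmer and Liu [4] hide the feasible set from a linear minimization oracle. Our lower bound hides a set of prescribed smoothness from an oracle that minimizes arbitrary functions. It uses the familiar device of a randomly rotated chain, as in [19], together with a concentration lemma for exact minimizers.

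Section 2 contains the assumptions and the algorithm. Both bounds are proved in Section 3. Section 4 gives examples, including the product sets that arise in Nash games.

## 2. Preliminaries

We write $B$ for the closed unit ball and $P_C$ for the metric projection. The constants in $O(\cdot)$ are absolute unless stated otherwise. Fix $L,G,D>0$.

**Condition 1**

(A1) $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$ for all $x,y\in H$.

(A2) $f(x,y)+f(y,z)\ge f(x,z)-\frac L2\|x-y\|^2-\frac L2\|y-z\|^2$ for all $x,y,z\in H$.

(A3) $f(x,\cdot)$ is convex and continuous on $H$ for each $x\in H$.

(A4) For all $x,y\in C$, the function $f(y,\cdot)$ has a subgradient at $x$ of norm at most $G$.

For a variational inequality, Condition 1 holds if $A$ is monotone and $L$-Lipschitz on $H$ and $\|Ay\|\le G$ on $C$. Accuracy is measured by the dual gap
$$\operatorname{Gap}(x)=\sup_{y\in C}f(y,x),\qquad x\in C.$$
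It is nonnegative, and it vanishes at solutions by (A1). Conversely, if $\operatorname{Gap}(x)=0$, then (A2) with $z=x$ gives $f(x,y)\ge-L\|x-y\|^2$ on $C$. Applying this at $x+s(y-x)$, using (A3) and letting $s\downarrow0$, we see that $x$ solves (1).

Assumption (A4) gives
$$\operatorname{Gap}(x)\le GD,\qquad f(y,P_Cz)\le f(y,z)+G\,d(z,C)\qquad(x,y\in C,\ z\in H). \tag{3}$$

**Condition 2.** We have $\omega_C\le\omega$, where $\omega:(0,\infty)\to(0,\infty)$ is such that $\omega(t)/t$ is nondecreasing, $\omega(t)/t^2$ is nonincreasing, and $\omega(t)=t$ for $t\ge D/8$.

The last requirement is a normalization which keeps the class of sets from consisting of balls only. The function $\omega$ is an increasing homeomorphism of $(0,\infty)$, and $\omega(t)\le t$. Put
$$\mathcal N(\varepsilon)=\frac{D}{\omega^{-1}(\varepsilon/G)}.$$
Since $\mathcal N(GD)=1$ and $\omega(t)/t^2$ is nonincreasing,
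$$\sqrt{GD/E}\le\mathcal N(E)\le\sqrt{\varepsilon/E}\;\mathcal N(\varepsilon)\qquad(0<\varepsilon\le E\le GD). \tag{4}$$

**Lemma 2.1.** *For $r>0$ we have $\omega_{rB}(t)\le t^2/(2r)$. For bounded closed convex sets $C_1,C_2$ we have $\omega_{C_1+C_2}\le\min\{\omega_{C_1},\omega_{C_2}\}$.*

*Proof.* If $\|\nu\|=1$, $\langle\nu,u\rangle\le0$ and $\|u\|\le t$, then $\|r\nu+u\|\le\sqrt{r^2+t^2}\le r+t^2/(2r)$. Next, let $y_i\in C_i$. A normal to $C_1+C_2$ at $y_1+y_2$ is normal to $C_i$ at $y_i$, and $d(y_1+y_2+u,C_1+C_2)\le d(y_i+u,C_i)$. □

Given a bifunction $F$, a nonempty closed convex set $T$ and a point $u_0=v_0\in H$, the Popov steps with stepsize $\lambda$ are
$$\begin{cases}v_i=\operatorname{argmin}_{y\in T}\{\lambda F(v_{i-1},y)+\frac12\|y-u_{i-1}\|^2\},\\[2pt] u_i=\operatorname{argmin}_{y\in T}\{\lambda F(v_i,y)+\frac12\|y-u_{i-1}\|^2\}.\end{cases} \tag{5}$$
Each step uses one new function $F(v_i,\cdot)$. The following estimate is a form of [6, Lemma 3.1].

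**Lemma 2.2.** *Let $F$ satisfy (A3) and (A2), with $M$ in place of $L$. If $0<\lambda\le1/(3M)$, then*
$$-2\lambda\sum_{i=1}^mF(v_i,y)\le\|u_0-y\|^2-\|u_m-y\|^2\qquad(y\in T).$$

*Proof.* Strong convexity of the two objectives gives
$$2\lambda[F(v_i,u_i)-F(v_i,y)]\le\|u_{i-1}-y\|^2-\|u_i-y\|^2-\|u_i-u_{i-1}\|^2,$$
$$2\lambda[F(v_{i-1},v_i)-F(v_{i-1},u_i)]\le\|u_{i-1}-u_i\|^2-\|v_i-u_i\|^2-\|v_i-u_{i-1}\|^2.$$
Add these inequalities, apply (A2) to $(v_{i-1},v_i,u_i)$, and use $\|v_{i-1}-v_i\|^2\le2\|v_{i-1}-u_{i-1}\|^2+2\|u_{i-1}-v_i\|^2$. The result is
$$-2\lambda F(v_i,y)\le\|u_{i-1}-y\|^2-\|u_i-y\|^2+\tfrac23\|v_{i-1}-u_{i-1}\|^2-\tfrac23\|v_i-u_i\|^2.$$
Summation completes the proof, since $v_0=u_0$. □

The algorithm maintains a point $a\in C$ and a bound $E$ on its gap. Write $W_k=k(k+1)/2$.

**Algorithm 2.3** (Subgradient extragradient method with infrequent projections).

**Initialization.** Fix $0<\varepsilon\le GD$ and a unit vector $e$. Set $a=P_C0$ and $E=GD$.

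**Stage.** As long as $E>\varepsilon$, perform Steps 1–3.

**Step 1.** Bisect each segment $[a,a\pm2De]$ a total of $\lceil\log_2(16GD/E)\rceil$ times, always keeping one endpoint in $C$ and the other outside. Membership is tested by projection. The final outer endpoints $p_\pm$ satisfy $0<d(p_\pm,C)\le E/(8G)$. Write $a=\theta p_++(1-\theta)p_-$ with $\theta\in(0,1)$, and set
$$\nu_\pm=\frac{p_\pm-P_Cp_\pm}{\|p_\pm-P_Cp_\pm\|},\qquad \bar\nu=\theta\nu_++(1-\theta)\nu_-.$$
Take $n=\lceil32\,\mathcal N(E)\rceil$ if $\omega$ is known, and $n=1$ otherwise.

**Step 2.** Set $x_0=\bar x_0=w_0=a$ and
$$\rho=\frac{8GD^2}{EW_n},\qquad h(x)=\tfrac12\big(d(x+\rho\bar\nu,C)^2-\rho^2\big).$$
For $k=1,\dots,n$, do the following.

(a) Put $z_k=(W_{k-1}\bar x_{k-1}+kx_{k-1})/W_k$. Using the single projection $P_C(z_k+\rho\bar\nu)$, form
$$T_k=\{x\in H:\ h(z_k)+\langle\nabla h(z_k),x-z_k\rangle\le0\}.$$

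(b) Put
$$\gamma_k=\frac{EW_n}{4D^2k},\qquad m_k=\Big\lceil3+\frac{3L}{\gamma_k}\Big\rceil,\qquad F_k(x,y)=f(x,y)+\gamma_k\langle x-x_{k-1},y-x\rangle.$$
Perform $m_k$ steps (5) with $F=F_k$, $T=T_k$, $\lambda=1/(m_k\gamma_k)$ and $u_0=v_0=w_{k-1}$.

(c) Set $w_k=u_{m_k}$, $\ x_k=m_k^{-1}\sum_{i=1}^{m_k}v_i$ and $\bar x_k=(W_{k-1}\bar x_{k-1}+kx_k)/W_k$.

**Step 3.** Let $z=(a+\bar x_n)/2$ and $S=\sum_{k=1}^n\|x_k-x_{k-1}\|^2$. If
$$G\,d(z,C)\le\frac E8+\frac{ES}{16D^2}, \tag{6}$$
replace $(a,E)$ by $(P_Cz,\frac34E)$ and end the stage. Otherwise double $n$ and return to Step 2.

**Stopping criterion.** When $E\le\varepsilon$, return $a$.

*Remark 2.4.* The function $h$ is convex, and its gradient $\nabla h(x)=(I-P_C)(x+\rho\bar\nu)$ is $1$-Lipschitz. The set $\{h\le0\}=C+\rho(B-\bar\nu)$ contains $C$ because $\|\bar\nu\|\le1$. Hence $T_k$ contains $C$, and it is a half-space or all of $H$. In both cases we call the programs in (b) *half-space programs*. For variational inequalities they have explicit solutions.

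Finally, we describe the methods covered by the lower bound.

**Definition 2.5.** A *method with $N$ calls* knows $H,f,L,G,D,\omega$, but not $C$. In each call it submits a lower semicontinuous function $g:H\to(-\infty,+\infty]$ and receives a global minimizer of $g$ over $C$. After $N$ calls it returns a point $\hat x$, and its error is $\operatorname{Gap}(P_C\hat x)$. Its choices may depend measurably on earlier answers and on a random seed. A guarantee for the method must hold whichever minimizers are returned.

We use this definition in finite dimension, where minimizers exist. Projections, linear minimizations, Bregman steps and the programs of [3, 17] are all calls. Evaluations of $f$ and computations not involving $C$ are free.

## 3. Main results

### 3.1. The upper bound

Conditions 1 and 2 are in force in this subsection. The first lemma does not use the smoothness of $C$.

**Lemma 3.1.** *A run of Step 2 uses $n$ projections and at most $4n+12LD^2/E$ steps (5). Its output satisfies*
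$$f(y,\bar x_n)\le\frac E4-\frac{ES}{8D^2}\qquad(y\in C), \tag{7}$$
$$d(\bar x_n+\rho\bar\nu,C)\le\rho+\frac{S}{\rho W_n}. \tag{8}$$

*Proof.* The count follows from $\sum_k1/\gamma_k=4D^2/E$.

The bifunction $F_k$ satisfies (A2) with constant $L+\gamma_k$, and $m_k\gamma_k\ge3(L+\gamma_k)$. Thus Lemma 2.2 applies to every $y\in C\subset T_k$. By (A1),
$$-F_k(v,y)\ge f(y,v)+\gamma_k\langle v-x_{k-1},v-y\rangle,$$
and the right side is convex in $v$. Jensen's inequality therefore yields
$$\frac2{\gamma_k}f(y,x_k)+2\langle x_k-x_{k-1},x_k-y\rangle\le\|w_{k-1}-y\|^2-\|w_k-y\|^2.$$
The second term equals $\|x_k-x_{k-1}\|^2+\|x_k-y\|^2-\|x_{k-1}-y\|^2$. The point $\bar x_n$ is the average of the $x_k$ with weights proportional to $1/\gamma_k$. Summing and using convexity again, we get
$$\frac{8D^2}{E}f(y,\bar x_n)\le2\|a-y\|^2-S\le2D^2-S,$$
which is (7).

Let $\ell_k$ be the linearization of $h$ at $z_k$. We have $\ell_k\le h$, $\ \ell_k(x_k)\le0$ and $\bar x_k-z_k=k(x_k-x_{k-1})/W_k$. Since $\nabla h$ is $1$-Lipschitz,
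$$W_kh(\bar x_k)\le W_k\ell_k(\bar x_k)+\frac{k^2}{2W_k}\|x_k-x_{k-1}\|^2\le W_{k-1}h(\bar x_{k-1})+\|x_k-x_{k-1}\|^2.$$
Hence $h(\bar x_n)\le S/W_n$. Now (8) follows from $\sqrt{\rho^2+2s}\le\rho+s/\rho$. □

A smooth set need not contain a tangent ball at each boundary point, but it does so approximately.

**Lemma 3.2.** *Let $y\in C$, let $\nu\in N_C(y)$ be a unit vector, and let $t>0$ and $0<\rho\le t^2/(8\omega(t))$. Then*
$$y-\rho\nu+\rho B\subset C+\omega(t)B.$$

*Proof.* Take a unit vector $\xi$, and put $\chi=1-\langle\xi,\nu\rangle$ and $u=2\rho(\xi-\nu)$. Then
$$\langle\nu,u\rangle\le0,\qquad\langle\xi,u\rangle=2\rho\chi,\qquad\|u\|^2=8\rho^2\chi.$$
Condition 2 gives $\omega(s)\le\omega(t)(1+s^2/t^2)$ for all $s>0$. Therefore $d(y+u,C)\le\omega(t)+\rho\chi$, and so
$$\langle\xi,y\rangle+\rho\chi\le\sup_{x\in C}\langle\xi,x\rangle+\omega(t).$$
The two sides are the support functions, at $\xi$, of the two closed convex sets in the statement. □

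**Lemma 3.3.** (i) *If $\operatorname{Gap}(a)\le E$ and (6) holds, then $\operatorname{Gap}(P_Cz)\le\frac34E$.*

(ii) *If $n\ge32\,\mathcal N(E)$, then (6) holds.*

*Proof.* (i) For $y\in C$, relations (3), (7) and (6) give
$$f(y,P_Cz)\le\tfrac12f(y,a)+\tfrac12f(y,\bar x_n)+G\,d(z,C)\le\frac E2+\Big(\frac E8-\frac{ES}{16D^2}\Big)+\Big(\frac E8+\frac{ES}{16D^2}\Big)=\frac{3E}4.$$

(ii) Let $t=\omega^{-1}(E/(8G))$. Since $\omega(s)/s$ is nondecreasing, $t\ge D/(8\mathcal N(E))\ge4D/n$. Consequently
$$\rho\le\frac{16GD^2}{En^2}\le\frac{Gt^2}E=\frac{t^2}{8\omega(t)}.$$
Apply Lemma 3.2 at $P_Cp_\pm$ and recall that $d(p_\pm,C)\le E/(8G)$. Both balls $p_\pm-\rho\nu_\pm+\rho B$ then lie in the convex set $C+\frac E{4G}B$. Taking their convex combination, we obtain
$$a-\rho\bar\nu+\rho B\subset C+\frac{E}{4G}B. \tag{9}$$
By (8) and (9),
$$2z=a+\bar x_n\in C+(a-\rho\bar\nu+\rho B)+\frac{S}{\rho W_n}B\subset2C+\Big(\frac E{4G}+\frac S{\rho W_n}\Big)B. \tag{10}$$
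Since $\rho W_n=8GD^2/E$, this is (6). □

**Theorem 3.4.** *Under Conditions 1 and 2, Algorithm 2.3 returns $a\in C$ with $\operatorname{Gap}(a)\le\varepsilon$ after $O(\mathcal N(\varepsilon))$ projections onto $C$, whether or not $\omega$ is known. The number of half-space programs is*
$$O\Big(\mathcal N(\varepsilon)+\frac{LD^2}\varepsilon\Big)$$
*if $\omega$ is known, and $O\big(\mathcal N(\varepsilon)+LD^2\varepsilon^{-1}\log(2\mathcal N(\varepsilon))\big)$ otherwise.*

*Proof.* By (3) and Lemma 3.3(i), the inequality $\operatorname{Gap}(a)\le E$ holds throughout. By Lemma 3.3(ii), each stage ends with $n\le64\,\mathcal N(E)$. As $n$ doubles between runs, Steps 2 and 3 use $O(\mathcal N(E))$ projections in the stage. Step 1 uses $O(\log(2GD/E))$ projections, which is $O(\mathcal N(E))$ by (4).

The values of $E$ at which stages are performed exceed $\varepsilon$ and form a geometric progression with ratio $3/4$. By (4),
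$$\sum_E\mathcal N(E)=O(\mathcal N(\varepsilon)),\qquad\sum_E1/E=O(1/\varepsilon).$$
A stage runs Step 2 once if $\omega$ is known, and $O(\log(2\mathcal N(\varepsilon)))$ times otherwise. Lemma 3.1 now gives the remaining counts. □

In particular, the number of projections does not depend on $L$.

### 3.2. The lower bound

We regard $\mathbb C^d$ as a real Euclidean space and write $J$ for multiplication by $i$. Thus $J$ is a skew-symmetric isometry with $J^2=-I$.

We use the following consequence of the Poincaré inequality on the sphere [9, Chapter 3]. If $e$ is uniform on the unit sphere of a space of real dimension $s\ge2$, and $\phi$ is $1$-Lipschitz, then
$$\mathbb P\{|\phi(e)-\mathbb E\phi(e)|\ge\tau\}\le\frac1{(s-1)\tau^2}. \tag{11}$$

The next lemma says that imposing a linear constraint with a random normal component $e$ is unlikely to push a minimizer in the direction $-Je$, whatever the objective is.

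**Lemma 3.5.** *Let $X$ be a compact subset of the unit ball of $\mathbb C^d$ containing $0$, let $g:X\to(-\infty,+\infty]$ be lower semicontinuous, and let $\|w\|=1$ and $\delta>0$. Let $e$ be uniform on the unit sphere of a complex subspace of real dimension $s\ge2$. Among the minimizers of $g$ over*
$$\{x\in X:\langle x,e+w\rangle\ge-2\delta\},$$
*let $x(e)$ maximize $\langle x,e+w\rangle$, with remaining ties broken lexicographically. Then*
$$\mathbb P\{\langle x(e),Je\rangle<-\delta\}\le\frac{c(\delta)}{s-1},$$
*where $c(\delta)$ depends only on $\delta$.*

*Proof.* For each value $\beta$ of $g$, define
$$\phi_\beta(v)=\max\{\langle x,v+w\rangle:x\in X,\ g(x)\le\beta\}.$$
On the unit sphere these functions are $1$-Lipschitz and take values in $[-2,2]$. They are nondecreasing in $\beta$.

For $\beta=g(x(e))$, the point $x(e)$ attains $\phi_\beta(e)$. Indeed, a point of the level set with a larger inner product would be feasible, hence a minimizer, contrary to the choice of $x(e)$.

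The vector $e'=(e-\delta Je)/\sqrt{1+\delta^2}$ is also uniform on the sphere. If $\langle x(e),Je\rangle<-\delta$, then for this $\beta$
$$\phi_\beta(e')-\phi_\beta(e)\ge\langle x(e),e'-e\rangle\ge\frac{1+\delta^2}{\sqrt{1+\delta^2}}-1=:\kappa>0. \tag{12}$$

The level $\beta$ depends on $e$, so we need concentration for all levels at once. Partition $[-2,2]$ into $\lceil8/\kappa\rceil$ intervals of length at most $\kappa/2$. For each interval $I$ containing some mean $\mathbb E\phi_\beta$, let $\phi_I^+$ and $\phi_I^-$ be the supremum and infimum of the functions $\phi_\beta$ whose means lie in $I$. They are $1$-Lipschitz. They are monotone limits of such functions, so their means lie in the closure of $I$.

If (12) holds for some $\beta$, then $\phi_I^+(e')-\phi_I^-(e)\ge\kappa$ for some $I$. One of these two variables then differs from its mean by at least $\kappa/4$. By (11) and a union bound, the assertion holds with $c(\delta)=32\lceil8/\kappa\rceil/\kappa^2$. □

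To give the hard set a prescribed modulus, we shall add to it a ball with a shallow conical tip.

**Lemma 3.6.** *Let $R,\eta>0$, $\|p\|=2R\sqrt{1+\eta^2}$ and $Q=\operatorname{conv}(2RB\cup\{p\})$. Then $\omega_Q(s)\le\max\{2\eta s,\ s^2/R\}$.*

*Proof.* Let $\nu$ be a unit normal at $y\in Q$, and let $\langle\nu,u\rangle\le0$ and $\|u\|\le s$. The point $y$ is a convex combination of $p$ and a point of $2RB$, and $\nu$ is normal to $Q$ at each of the two that has positive weight. By convexity of $d(\cdot,Q)$ and Lemma 2.1, it suffices to treat $y=p$.

In that case $\langle\nu,p\rangle\ge2R$, so the component of $p$ orthogonal to $\nu$ has norm at most $2R\eta$. Hence $\langle u,p\rangle\le2R\eta s$. Put $r=\min\{2R,s/\eta\}$ and $\theta=r/(2R)$. The set $Q$ contains $(1-\theta)p+rB$, and
$$\|u+\theta p\|^2\le(s+r\eta)^2+r^2\le4s^2+r^2.$$
Thus $d(p+u,Q)\le2s^2/r=\max\{2\eta s,s^2/R\}$. □

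**Theorem 3.7.** *There is an absolute constant $c>0$ with the following property. Let $L,G,D>0$, let $\omega$ be as in Condition 2, and let $N\ge1$. There exist a Euclidean space $H$, of dimension depending only on $N$, and an affine monotone operator $A$ on $H$ such that the following holds for $f(x,y)=\langle Ax,y-x\rangle$. For every method with $N$ calls, there are a set $C$ of diameter at most $D$ and a rule for choosing minimizers such that Conditions 1 and 2 hold and*
$$\mathbb E\operatorname{Gap}(P_C\hat x)\ge c\min\Big\{\frac{LD^2}N,\ G\,\omega\Big(\frac DN\Big)\Big\}.$$

*Proof.* **Step 1: construction.** Put
$$R=\frac D8,\qquad t=\frac R{12N},\qquad\eta=\frac{\omega(t)}{2t},\qquad\rho=\frac{t^2}{2\omega(t)},\qquad\Gamma=\min\Big\{\frac G4,\frac{LR}\eta\Big\},$$
$$m=N+1,\qquad b=(2m+2)^{-1/2},\qquad\delta=\frac b{4m+2}.$$
Condition 2 gives $\omega(s)\ge s^2/R$ for $s\le R$. Hence $\rho\le R/2$. Also $\eta\le\frac12$ and $\rho\eta=t/4$.

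Let $H=\mathbb C^d\times\mathbb R$, where $d>m$ will be chosen in Step 3, and identify $\mathbb C^d$ with $\mathbb C^d\times\{0\}$. Fix a unit vector $e_0\in\mathbb C^d$ and define
$$A(x,s)=\Gamma\big(\eta(R^{-1}Jx-be_0),\,-1\big).$$
Choose $e_1,\dots,e_m$ successively, each uniform on the unit sphere of the complex orthogonal complement of its predecessors, including $e_0$. For $0\le k\le m$, set
$$K_k=\{x\in\mathbb C^d:\ \|x\|\le1,\ \ \langle x,e_j+Je_{j-1}\rangle\ge-2\delta\ \text{ for }1\le j\le k\}.$$
Let $Q\subset H$ be the set of Lemma 3.6 with $p=(0,2R\sqrt{1+\eta^2})$. Put
$$Q'=Q+\rho B,\qquad C=RK_m+Q'.$$
Neither $A$ nor $Q'$ depends on $e_1,\dots,e_m$.

**Step 2: the assumptions hold.** We have $C\subset(1+\sqrt5+\frac12)RB\subset4RB$, so $\operatorname{diam}C\le D$. The linear part of $A$ is skew-symmetric and has norm $\Gamma\eta/R\le L$. For $y\in C$ we have $\|Ay\|\le\Gamma(5\eta+1)\le G$. This proves Condition 1.

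For Condition 2, use Lemmas 2.1 and 3.6 in three ranges:

- If $s\le t$, then $\omega_C(s)\le s^2/(2\rho)=\omega(t)s^2/t^2\le\omega(s)$.
- If $t\le s\le R$, then $\omega_C(s)\le\max\{\omega(t)s/t,\ s^2/R\}\le\omega(s)$.
- If $s\ge R$, then $\omega_C(s)\le s=\omega(s)$.

**Step 3: each call reveals at most one vector.** Append to the method an $m$-th call, with objective $\|\cdot-\hat x\|^2$. Consider first an auxiliary run in which the calls are answered as follows. Given the $k$-th objective $g_k$, define the lower semicontinuous function
$$\tilde g_k(x)=\min_{q\in Q'}g_k(Rx+q).$$
Let $x_k$ be the minimizer of $\tilde g_k$ over $K_k$ selected in Lemma 3.5, with $X=K_{k-1}$, $w=Je_{k-1}$ and $e=e_k$. Let $q_k$ be the lexicographically first point of $Q'$ attaining $\tilde g_k(x_k)$. The answer is $Rx_k+q_k$. It minimizes $g_k$ over $RK_k+Q'\supset C$.

By induction, $g_k$ depends only on the seed and on $e_1,\dots,e_{k-1}$, while $x_k$ depends in addition only on $e_k$. Let $\Omega$ be the event that
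$$\langle x_k,Je_k\rangle\ge-\delta\quad(1\le k\le m),\qquad|\langle x_k,e_j\rangle|,\ |\langle x_k,Je_j\rangle|\le\delta\quad(1\le k<j\le m).$$
For the first group of inequalities, apply Lemma 3.5 conditionally on the seed and $e_1,\dots,e_{k-1}$. For the second, condition also on $e_k$. Then $e_j$ and $Je_j$ are each uniform on the sphere of the complex orthogonal complement of $e_0,\dots,e_k$, and (11) applies. All spheres involved lie in spaces of real dimension at least $2(d-m)$. Therefore
$$1-\mathbb P(\Omega)\le\frac{m\,c(\delta)+m^2\delta^{-2}}{2(d-m)-1}.$$
Choose $d$, depending only on $N$, so that this is at most $\frac12$. By averaging, we can fix $e_1,\dots,e_m$ for which $\Omega$ has probability at least $\frac12$ over the seed.

On $\Omega$, every $x_k$ also satisfies the constraints with $j>k$. Thus $x_k\in K_m$, and every auxiliary answer is an exact minimizer over $C$. Let the actual rule return the candidate $Rx_k+q_k$ whenever $x_k\in K_m$, and the lexicographically first minimizer over $C$ otherwise. On $\Omega$ the actual and auxiliary runs coincide, so
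$$P_C\hat x=Rx_m+q_m,\qquad x_m\in K_m,\qquad\langle x_m,Je_m\rangle\ge-\delta. \tag{13}$$

**Step 4: the gap.** The unit vector $y^*=b\sum_{j=0}^m(e_j-Je_j)$ is orthogonal to every $e_j+Je_{j-1}$, so it belongs to $K_m$. Put
$$\zeta=Jy^*-be_0=b\sum_{j=1}^m(e_j+Je_{j-1})+bJe_m.$$
Then $\|\zeta\|\le1$ and $\langle\zeta,y^*\rangle=-b^2$. By (13), $\langle\zeta,x_m\rangle\ge-b\delta(2m+1)=-b^2/2$. Hence
$$\langle\zeta,x_m-y^*\rangle\ge\frac{b^2}2=\frac1{4(N+2)}\ge\frac1{12N}. \tag{14}$$

Let $q^*=(0,\|p\|+\rho)\in Q'$ and $y=Ry^*+q^*\in C$. Then $Ay=\Gamma(\eta\zeta,-1)$ has norm at most $\Gamma\sqrt{1+\eta^2}$. For every $q\in Q'$,
$$\langle-Ay,q\rangle\le\max\{2R\|Ay\|,\Gamma\|p\|\}+\rho\|Ay\|\le\Gamma\|p\|+\Gamma\rho\sqrt{1+\eta^2}.$$
It follows that $\langle Ay,q_m-q^*\rangle\ge-\Gamma\rho\eta^2/2=-\Gamma\eta t/8$. Together with (14), this gives, on $\Omega$,
$$\operatorname{Gap}(P_C\hat x)\ge\langle Ay,P_C\hat x-y\rangle\ge\tfrac78\Gamma\eta t=\tfrac78\min\Big\{\frac{G\omega(t)}8,\ LRt\Big\}.$$
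Finally, $t=D/(96N)$ and $\omega(t)\ge96^{-2}\omega(D/N)$. The gap is nonnegative outside $\Omega$, so the theorem follows. □

For methods that submit only finite strictly convex functions, minimizers are unique and the choice of rule plays no role. We now combine the two bounds.

**Theorem 3.8.** *Let $\mathcal E_N$ be the supremum, over Euclidean spaces $H$, of the infimum of the worst-case expected error of methods with $N$ calls. The worst case is over problems with $\operatorname{diam}C\le D$ that satisfy Conditions 1 and 2 for given $L,G,\omega$. There are absolute constants $c,c'>0$ such that, for all $N\ge3$,*
$$c\min\Big\{\frac{LD^2}N,\ G\omega\Big(\frac DN\Big)\Big\}\le\mathcal E_N\le c'\min\Big\{\frac{LD^2}N,\ G\omega\Big(\frac DN\Big)\Big\}.$$
*The upper bound is attained in every Hilbert space by a deterministic method which solves only strongly convex programs and returns a point of $C$.*

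*Proof.* The lower bound is Theorem 3.7. For the upper bound it suffices to attain each of the two terms, since the method knows which is smaller.

For the first, run $m=\lfloor(N-1)/2\rfloor\ge N/4$ steps (5) with $F=f$, $T=C$, $\lambda=1/(3L)$ and $u_0=v_0=P_C0$. By Lemma 2.2, (A1) and (A3), the average of $v_1,\dots,v_m$ has gap at most $3LD^2/(2m)\le6LD^2/N$.

For the second, let $K\ge1$ be an absolute constant such that Algorithm 2.3 uses at most $K\mathcal N(\varepsilon)$ projections. If $N\ge K$, take $\varepsilon=G\omega(KD/N)$. Then $K\mathcal N(\varepsilon)=N$ and $\varepsilon\le K^2G\omega(D/N)$. If $N<K$, return $P_C0$, whose gap is at most $GD=G\omega(D)\le K^2G\omega(D/N)$. □

## 4. Examples

Condition 1 covers the Nash–Cournot bifunctions tested in [6, 17],
$$f(x,y)=\langle Px+Qy+q,y-x\rangle+\varphi(y)-\varphi(x).$$
Here the matrix $Q$ is symmetric, $Q$ and $P-Q$ are positive semidefinite, and $\varphi$ is a finite convex function on a Euclidean space. They are monotone on the whole space and satisfy (A2) for every $L\ge\|P-Q\|$. We now consider three kinds of feasible sets.

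**Example 1 (Hölder boundaries).** Let $0<\alpha\le1$, $0<r\le D/8$ and $\omega(t)=\min\{t,t^{1+\alpha}/r^\alpha\}$. For $\varepsilon\le Gr$,
$$\mathcal N(\varepsilon)=D\Big(\frac G{r^\alpha\varepsilon}\Big)^{1/(1+\alpha)}.$$
By Theorem 3.8, this is the optimal dimension-free order of the number of calls as $\varepsilon\to0$.

Every bounded set $C=\{\psi\le0\}$ belongs to this class for some $r$, provided that $\psi$ is convex, $\nabla\psi$ is $\alpha$-Hölder with constant $M$, and $\psi(x_0)<0$ for some $x_0$. Indeed, the points in the definition of $\omega_C(t)$ satisfy $\psi(y+u)\le Mt^{1+\alpha}$. Moving from $x$ towards $x_0$ shows that $d(x,C)\le D\max\{\psi(x),0\}/|\psi(x_0)|$. Algorithm 2.3 attains the projection count above without being given $\psi$, $x_0$, $M$ or $\alpha$.

**Example 2 (a rolling ball).** If $C=C'+rB$ with $C'$ closed and convex, then Condition 2 holds with $\omega(t)=\min\{t,4t^2/r\}$. Thus $O(D\sqrt{G/(r\varepsilon)})$ projections suffice.

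For $r\le D/16$, the sets constructed in Theorem 3.7 with $\omega(t)=\min\{t,t^2/(2r)\}$ have $\rho\ge r$, and so are of this form. The optimal dimension-free error on this class is therefore of order
$$\min\Big\{\frac{LD^2}N,\ \frac{GD}N,\ \frac{GD^2}{rN^2}\Big\}\qquad(N\ge3).$$

**Example 3 (Nash games).** A product of smooth strategy sets has corners, but the saving persists.

**Corollary 4.1.** *Let $C=C_1\times\dots\times C_l$ have diameter at most $D$, where each $C_i$ is the sum of a closed convex set and the ball of radius $r$ in a nonzero Hilbert space $H_i$. Assume Condition 1 and let $0<\varepsilon\le GD$. A point of $C$ with gap at most $\varepsilon$ can be found with*
$$O\Big(D\sqrt{\frac G{r\varepsilon}}+\log l\cdot\log\frac{2GD}\varepsilon\Big)$$
*projections onto $C$ and $O\big(D\sqrt{G/(r\varepsilon)}+LD^2/\varepsilon\big)$ programs over products of half-spaces.*

*Proof.* Perform Step 1 in all factors simultaneously, to accuracy $E/(4G\sqrt l)$. This takes $O(\log(2GD/E)+\log l)$ projections onto $C$. Take $n=\lceil4D\sqrt{G/(rE)}\rceil$, so that $\rho\le r$. In Step 2, define a function $h_i$ for each factor, and let $T_k$ be the product of the resulting half-spaces.

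The proof of (7) is unchanged. Inequality (8) holds in factor $i$ with $S$ replaced by that factor's contribution $S_i$, where $\sum_iS_i=S$. Since $\rho\le r$, the tangent balls of Lemma 3.2 lie exactly in $C_i$. The argument for (10) therefore gives, for the components $z^i$ of $z$,
$$2\,d(z^i,C_i)\le\frac E{4G\sqrt l}+\frac{S_i}{\rho W_n}.$$
Taking the Euclidean norm over $i$, we get $2\,d(z,C)\le E/(4G)+S/(\rho W_n)$, which is (6). Thus every stage succeeds in one run. Summing over the stages as in Theorem 3.4, and using $r\le D$, gives the counts. □

## 5. Conclusions

Under Conditions 1 and 2, formula (2) describes, up to absolute constants, what $N$ minimizations over the feasible set can guarantee independently of the dimension. On such a class, $o(1/\varepsilon)$ minimizations suffice exactly when $\omega(t)=o(t)$ as $t\to0$. In that case projections and half-space steps already attain the optimal order as $\varepsilon\to0$.

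The upper bound uses monotonicity at infeasible points. We do not know whether the same rates hold when the bifunction is monotone only on $C$, or only pseudomonotone as in [6].
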